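\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{clm}[thm]{Claim}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Bl}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\co}{\operatorname{co}}
\newcommand{\hyp}{\operatorname{hyp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}

\title{A Strong Form of Sharp Stability for the\\ Pr\'ekopa-Leindler and Borell-Brascamp-Lieb Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

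\begin{document}
\maketitle

\begin{abstract}
Figalli, van Hintum and Tiba proved that the deficit $\delta$ in the Borell-Brascamp-Lieb inequality controls the squared $L^1$ distance from the two inputs to a common $p$-concave function. We replace this squared distance by a stronger affine invariant quantity: the volume between the graphs, weighted by the distance to the $p$-concave graph. For arbitrary inputs of integral one on $\R^n$, every $p>-1/n$ and every weight $\lambda\le1/2$, we bound it, up to a translation, by $C\delta/(\lambda\min\{1,1+np\})$. Here $C$ depends only on $n$ and $\max\{p,0\}$. The distance weight is optimal, and so is the dependence on $\delta$, on $\lambda$, and on $p$ as $p\to-1/n$. As consequences, we determine the rate at which the $L^1$ stability constant blows up as $p\to-1/n$, and we obtain Hellinger stability around $p$-concave profiles comparable to $(1+|x|)^{1/p}$, $p<0$.
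\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A stability theorem involves a rate and a distance. For the inequalities of Brunn-Minkowski type the optimal rate is now known when the distance is $L^1$. The purpose of this paper is to strengthen the distance, at no cost in the rate.

\subsection{The Brunn-Minkowski inequality}

Sets $A,B\subset\R^n$ of volume one satisfy $|\lambda A+(1-\lambda)B|\ge1$. If the left-hand side is at most $1+\delta$ then, up to a translation, both sets differ from one convex set $K$ in volume $O_{n,\lambda}(\sqrt\delta)$. This was shown for two convex sets in \cite{FMP}, for one convex set in \cite{BJ}, and in general in \cite{BMStab,OT}, after \cite{FJ,HST} among others.

When $\partial B$ is a graph of small height $\varphi$ over $\partial K$, these results bound $\|\varphi\|_{L^1}^2$ by $\delta$. The larger quantity $\|\varphi\|_{L^2}^2$ also makes sense for rough sets, in the form $\int_{B\triangle K}\dist(x,\partial K)\,dx$. Potential terms of this kind appear in the strong isoperimetric and Wulff inequalities of Fusco and Julin \cite{FuJu} and Neumayer \cite{Neu}. We will control a functional version of this integral.

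\subsection{The Pr\'ekopa-Leindler and Borell-Brascamp-Lieb inequalities}

Fix $\lambda\in(0,1)$. For $x,y>0$ let $M_p(x,y)=(\lambda x^p+(1-\lambda)y^p)^{1/p}$ and $M_0(x,y)=x^\lambda y^{1-\lambda}$, and let $M_p(x,y)=0$ if $xy=0$. A function $\ell\ge0$ is \emph{$p$-concave} if $\ell(\lambda x+(1-\lambda)y)\ge M_p(\ell(x),\ell(y))$ for all $x,y$ and $\lambda$. For $p>-1/n$, the Borell-Brascamp-Lieb inequality \cite{Bor,BL} says that nonnegative integrable functions on $\R^n$ with $h(\lambda x+(1-\lambda)y)\ge M_p(f(x),g(y))$ for all $x,y$ satisfy
\begin{equation}\label{BBL}
\int h\,dx\ge M_{p/(1+np)}\Big(\int f\,dx,\int g\,dx\Big).
\end{equation}
The case $p=0$ is the Pr\'ekopa-Leindler inequality. Throughout, we write
\[
\zeta:=\min\{1,1+np\},\qquad p_+:=\max\{p,0\}.
\]

Suppose that $\int f=\int g=1$, $\int h\le1+\delta$ and, without loss of generality, $\lambda\le1/2$. Following non-sharp estimates such as \cite{BB,BD,BFR}, Figalli, van Hintum and Tiba \cite[Theorem 1.6]{FHT} found a $p$-concave $\ell$ such that, up to a translation,
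\begin{equation}\label{old}
\int\big(|f-\ell|+|g-\ell|\big)\,dx=O_{n,\lambda,p}(\sqrt\delta).
\end{equation}
They expected the bound $O_{n,p}(\sqrt{\delta/\lambda})$ and proved it when $f$ is $p$-concave \cite[Theorem 1.9]{FHT}. In that case they placed the best constant between $\Omega_n(\zeta^{-1/2})$ and $O_n(\zeta^{-1})$ as $p\to-1/n$.

Machado and Ramos \cite{MR} gave simpler proofs for $p=0$, with the optimal dependence on $\lambda$ when one input is log-concave. They also showed that $L^1$ cannot be replaced by $L^q$, $q>1$, with a constant independent of the inputs. For log-concave inputs with Hessian bounds, \cite{MM} controls a Wasserstein distance between the moment measures.

\subsection{Main results}

For a convex body $K$, let $\|\cdot\|_K$ be the norm with unit ball $K-K$. Let $\hyp g:=\{(x,t):0<t\le g(x)\}$, so that $\int|g-\ell|\,dx=|\hyp g\,\triangle\hyp\ell|$.

\begin{defn}
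Let $p>-1/n$, and let $\ell$ be $p$-concave with $0<\int\ell<\infty$. Let $L_t$ be the closure of $\{\ell\ge t\}$, let $t^\flat:=\min\{t,\frac12\sup\ell\}$, and let $\Gamma_\ell$ be the boundary of $\hyp\ell$ in $\R^n\times(0,\infty)$. Set
\begin{align*}
d_\ell(x,t)&:=\min\Big\{1,\ \inf_{(x',t')\in\Gamma_\ell}\max\big\{\|x'-x\|_{L_{t^\flat}},\,|\log(t'/t)|\big\}\Big\},\\
\D(g,\ell)&:=\int_{\hyp g\,\triangle\hyp\ell}d_\ell(x,t)\,dx\,dt.
\end{align*}
\end{defn}

Thus $d_\ell$ is the distance to the graph of $\ell$, measured at each height on the scale of the level set. It does not involve $p$ or a Euclidean structure. Our main result is the following.

\begin{thm}\label{main}
Let $n\in\mathbb N$, $\lambda\in(0,1/2]$, $p\in(-1/n,\infty)$ and $\delta>0$. Suppose that the integrable functions $f,g,h\colon\R^n\to\R_{\ge0}$ satisfy
\begin{itemize}
\item $\int f\,dx=\int g\,dx=1$,
\item $h(\lambda x+(1-\lambda)y)\ge M_p(f(x),g(y))$ for all $x,y\in\R^n$, and
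\item $\int h\,dx\le1+\delta$.
\end{itemize}
Then there is a $p$-concave $\ell$ with $0<\int\ell<\infty$ such that, after translating $g$,
\[
\int|f-\ell|\,dx+\D(g,\ell)=O_{n,p_+}\Big(\frac{\delta}{\lambda\zeta}\Big).
\]
\end{thm}

The bound is linear in $\delta$, and for $p\le0$ the implied constant depends only on $n$. To compare it with \eqref{old}, we check in Section \ref{sec:cor} that for every $t\in(0,\infty]$,
\begin{equation}\label{layer}
\int\big|\min\{g,t\}-\min\{\ell,t\}\big|\,dx\le O_n(1)\Big(\D(g,\ell)\int\min\{\ell,t\}\,dx\Big)^{1/2}+\D(g,\ell).
\end{equation}
Taking $t=\infty$ recovers \eqref{old}, and small $t$ gives better bounds in the tails. The theorem also locates the error. Estimate \eqref{old} allows a mass $\sqrt\delta$ to lie anywhere. By Theorem \ref{main}, for each $\eps\le1$ the part of the error at distance at least $\eps$ from the graph has mass $O_{n,\lambda,p}(\delta/\eps)$.

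\begin{cor}\label{L1}
Under the hypotheses of Theorem \ref{main}, the right-hand side of \eqref{old} can be replaced by $O_{n,p_+}\big(\sqrt{\delta/(\lambda\zeta)}\big)$. If $f$ is $p$-concave, then
\[
\inf_{v\in\R^n}\int|g(x+v)-f(x)|\,dx=O_n\Big(\sqrt{\frac{\delta}{\lambda\zeta}}\Big).
\]
\end{cor}

In particular, the best constant in \cite[Theorem 1.9]{FHT} has order exactly $(1+np)^{-1/2}$ as $p\to-1/n$, and the same holds for arbitrary inputs.

When $\ell$ has no steep parts, $\D$ controls a distance of $L^2$ type. In the next statement, an $L^1$ estimate would only give the order $\sqrt\delta$.

\begin{cor}\label{hell}
Under the hypotheses of Theorem \ref{main}, let $p<0$, and suppose that $f^p$ is convex with $R^{-1}(1+|x|)\le f(x)^p\le R(1+|x|)$ for all $x$. Then
\[
\inf_{v\in\R^n}\int\Big(\sqrt{g(x+v)}-\sqrt{f(x)}\Big)^2dx=O_{n,p,R}(\delta/\lambda).
\]
\end{cor}

\begin{rmk}\label{sharp}
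The order $\delta/(\lambda\zeta)$ in Theorem \ref{main} is attained by $f=\one_{[0,1]^n}$ and $g=r^{-n}\one_{[0,r]^n}$ with $1<r\le2$. The same example shows that, even for fixed $n,\lambda,p$, the weight $d_\ell$ cannot be replaced by $\Psi(d_\ell)$ for any increasing $\Psi\ge0$ with $\Psi(s)/s\to\infty$ as $s\to0$. See Section \ref{sec:cor}. We do not track the dependence on $n$, or on $p$ when $p>0$.
\end{rmk}

\subsection{Proof of Theorem \ref{main}}

The proof has two parts. The first one produces $\ell$.

\begin{thm}\label{linear}
Under the hypotheses of Theorem \ref{main}, there is a $p$-concave $\ell$ with $0<\int\ell<\infty$ and $\int|f-\ell|\,dx=O_{n,p_+}(\delta/(\lambda\zeta))$.
\end{thm}

The second one compares $g$ with any $p$-concave function close to $f$.

\begin{thm}\label{compare}
Under the hypotheses of Theorem \ref{main}, after translating $g$, every $p$-concave $\ell$ with $0<\int\ell<\infty$ satisfies
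\[
\D(g,\ell)=O_n\Big(\frac{\delta}{\lambda\zeta}+\int|f-\ell|\,dx\Big).
\]
\end{thm}

\begin{proof}[Proof of Theorem \ref{main}]
Apply Theorem \ref{compare} to the function given by Theorem \ref{linear}.
\end{proof}

\subsection{Structure of the paper}

Section \ref{sec:not} collects the tools we quote, and Section \ref{sec:str} outlines the argument. Section \ref{sec:sets} treats sets, and Section \ref{sec:lev} passes from functions to sets. Theorems \ref{linear} and \ref{compare} are proved in Sections \ref{sec:lin} and \ref{sec:com}, and their consequences in Section \ref{sec:cor}.

\section{Notation}\label{sec:not}

We write $O(x)$ and $\Omega(x)$ for quantities at most $Cx$ and at least $cx$, and $x\asymp y$ if $cy\le x\le Cy$. The constants $C,c>0$ may change from line to line. They depend on their subscripts and on the parameters declared in each section. Euclidean balls are denoted by $\Bl(x,r)$, and $\dist$ is the Euclidean distance.

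For a convex body $K\subset\R^m$, let $d_K$ be the minimum of $1$ and the $\|\cdot\|_K$-distance to $\partial K$, and put
\[
D(B,K):=\int_{B\triangle K}d_K(x)\,dx.
\]
We use four standard facts, with constants depending on $m$. The first two follow from John's theorem, the third by slicing parallel to $v$, and the last by a homothety.
\begin{enumerate}
\item[(C1)] If $L\subset K$ is convex and $\eps\le1$, the points within $\|\cdot\|_K$-distance $\eps$ of $\partial L$ have volume $O(\eps)|K|$. Hence $|B\triangle K|\le C\sqrt{D(B,K)|K|}+D(B,K)$.
\item[(C2)] If $L\subset K$ is convex and $|L|\ge|K|/2$, then $\|\cdot\|_L\le C\|\cdot\|_K$.
\item[(C3)] $|K\triangle(K+v)|\ge2\min\{1,\|v\|_K\}|K|$, and $|K|\,\|v\|_K\asymp|v|\,|\pi_{v^\perp}(K-K)|$.
\item[(C4)] If $K$ lies in a slab of width $w$ and touches one side, then the part of $K$ within $\eps w$ of the other side has volume at most $m\eps|K|$.
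\end{enumerate}

The only stability theorem we quote is the one-dimensional one, a form of Freiman's $3k-4$ theorem; see \cite[Theorem 1.1]{FJ}.

\begin{thm}\label{freiman}
If $X,Y\subset\R$ are compact and $|X+Y|=|X|+|Y|+\eps$ with $\eps<\min\{|X|,|Y|\}$, then $|\co X\setminus X|\le\eps$ and $|\co Y\setminus Y|\le\eps$.
\end{thm}

We also use the theorems of Brenier and McCann \cite{Bre,McC}. A compactly supported probability density $\rho_0$ is pushed onto any compactly supported probability measure by the gradient $T$ of a finite convex function. If the target has a density $\rho_1$, then $\rho_0$-a.e.\ the Alexandrov derivative $DT$ is positive definite with determinant $\rho_0/\rho_1(T)$. Moreover, on a set of full $\rho_0$-measure, $T$ and $(1-\lambda)\mathrm{id}+\lambda T$ are injective and obey the change of variables formula.

Finally, as computed in \cite{FHT},
\[
\partial_s\log M_s(1,r)=\frac1{s^2}\int_0^{s\log r}\frac{\lambda(1-\lambda)ve^v}{(\lambda+(1-\lambda)e^v)^2}\,dv.
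\]
For $s<s'$ this gives
\begin{equation}\label{gap}
c\lambda(s'-s)\min\{1,\log^2r\}\le\log\frac{M_{s'}(1,r)}{M_s(1,r)}\le C\lambda(s'-s)\log^2r.
\end{equation}
The lower bound holds for $\lambda\le1/2$ and $s,s'\in[0,1]$. The upper bound holds for $s,s',\log r$ in a bounded range.

\section{Theorems \ref{linear} and \ref{compare}: structure of the proof}\label{sec:str}

\subsection{Overview of the proof for sets}
\begin{enumerate}
\item Slicing shows that $A$, $B$ and their sum meet most lines in nearly an interval.
\item As in \cite{FMP,OT}, the deficit controls the derivative of the Brenier map. We regard the displacement as a Lipschitz function of the interpolated point. Integrating it along the intervals gives an $L^2$ trace bound, with no regularity assumption on the sets.
\item We deduce that $A$ nearly fills its convex hull, uniformly as $\lambda\to0$. The reduction to a simplex follows \cite{BMStab}, and the covering by small simplices follows \cite{HST}. The set $B$ is eliminated by summing along a cycle, which extends the two-step cycle of \cite[Remark 4.1]{FJ}.
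\item The trace bound then controls $D(B,K)$ for every convex $K$ close to $A$.
\end{enumerate}

\subsection{Overview of the proof for functions}
\begin{enumerate}
\item We match the heights of $f$ and $g$ by mass, as in \cite{FHT,MR}. Applying \eqref{BBL} to \emph{unmatched} truncations shows that, away from a small mass, matched heights stay comparable, uniformly as $p\to-1/n$.
\item As in \cite{MR}, we apply the result for sets to pieces of the epigraphs in $\R^{n+1}$.
\item We glue the convex hulls of these pieces into one convex set. This costs one factor $1/\zeta$.
\item We compare the translations of consecutive pieces, as in \cite{FHT,MR}. In suitable norms the errors decay at a rate independent of $\zeta$, so this step costs no further power of $\zeta$.
\end{enumerate}

\section{The strong form for sets}\label{sec:sets}

In this section $m\ge2$ and $0<\lambda\le1-\kappa$. Constants depend on $m$ and $\kappa>0$, but not on $\lambda$. For $\eta>0$, call compact sets $A,B\subset\R^m$ an \emph{$\eta$-pair} if $|A|=|B|>0$ and
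\[
S:=\lambda A+(1-\lambda)B\quad\text{satisfies}\quad|S|\le(1+\lambda\eta)|A|.
\]

\begin{prop}\label{sets}
Let $(A,B)$ be an $\eta$-pair such that $\eta\le c$ and $\co A$ is a polytope. Then:
\begin{enumerate}
\item[(i)] $|\co A\setminus A|\le C\eta|A|$;
\item[(ii)] after translating $B$, every convex body $K$ satisfies $D(B,K)\le C(\eta|A|+|A\triangle K|)$.
\end{enumerate}
\end{prop}

In the following lemmas, $(A,B)$ is an $\eta$-pair with $|A|=1$ and $\eta\le c$.

\begin{lem}\label{lines}
For each direction $e$ there are sets $A^e,B^e,S^e$ that meet every line parallel to $e$ in a possibly empty interval of length $O(\diam A)$, and satisfy
\[
|A\triangle A^e|+|B\triangle B^e|+|S\setminus S^e|\le C\eta,\qquad|S^e\setminus S|\le C\lambda\eta.
\]
In particular, for $U\in\{A,B,S\}$, $v\in\R^m$ and $s\in[0,1]$,
\begin{equation}\label{three}
|\{y:\ y\in U,\ y+v\in U,\ y+sv\notin U\}|\le C\eta.
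\end{equation}
\end{lem}

\begin{lem}\label{hull}
We have $|\co A|\le C$ and $\int_{|v|\le\diam A}|S\cap(S+v)|\,dv\ge c$.
\end{lem}

By John's theorem, a volume preserving affine map therefore gives $\Bl(0,c_0)\subset\co A\subset\Bl(0,C_0)$ for constants $c_0,C_0$. We then call the pair \emph{normalized}. Let $Y$ be uniform on $B$, and let $X=\nabla\phi(Y)$ be its Brenier image, uniform on $A$. Translating $B$ translates $Y$ and leaves $X$ unchanged. Put $W:=\min\{1,|X-Y|\}$.

\begin{lem}\label{trace}
Let the pair be normalized, let $\gamma\in(0,1)$, and let $U\subset A$ have measure at least $\gamma$. There are $o\in U$ and a translate of $B$ such that $\E W^2\le C_\gamma\eta$ and, for every closed convex $K\supset\Bl(o,\gamma)$,
\[
\E\big[W\,\one\{\dist(X,\partial K)\le W/\gamma\}\big]\le C_\gamma\eta.
\]
\end{lem}

\begin{lem}\label{cells}
Let $l_i$ be finitely many affine functions with distinct gradients, and let $A_i:=A\cap\{l_i=\max_jl_j\}$. For the indices with $|A_i|>0$ there are $\eta_i$-pairs $(A_i,B_i)$ with $\sum_i\eta_i|A_i|\le2\eta$.
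\end{lem}

\begin{lem}\label{simplex}
If $\co A$ is a simplex, then $|\co A\setminus A|\le C\eta$.
\end{lem}

\subsection{Proof of Proposition \ref{sets}}

We may assume that $|A|=1$ and that the pair is normalized.

\begin{proof}[Proof of (i)]
The convex hull of a sufficiently fine net of $A$, with $O(1)$ points, contains half of $A$. By Carath\'eodory's theorem, some simplex $\Sigma$ with vertices in $A$ has $|A\cap\Sigma|\ge c$. Apply Lemma \ref{cells} to the zero function and the negatives of the barycentric coordinates of $\Sigma$. Lemma \ref{simplex} then gives $|\Sigma\setminus A|\le C\eta$. Choose $o\in A$ with $\Bl(o,c)\subset\Sigma$.

Assign the value $0$ to $o$, assign generic values close to $1$ to the vertices of $\co A$, and take the lower convex envelope. Its domains of linearity triangulate $\co A$ into simplices $\Sigma_i$ with vertices in $A$, each having $o$ as a vertex. Apply Lemma \ref{cells} to the affine pieces, so that $A_i=A\cap\Sigma_i$. A homothety about $o$ shows that
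\[
|\Sigma_i|\le C|\Sigma_i\cap\Sigma|\le C|A_i|+C|(\Sigma_i\cap\Sigma)\setminus A|.
\]
Use this when $|A_i|=0$ or $\eta_i\ge c$, and use Lemma \ref{simplex} otherwise. Summing gives
\[
|\co A\setminus A|\le C\sum_i\eta_i|A_i|+C|\Sigma\setminus A|\le C\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (ii)]
By (i), we can apply Lemma \ref{trace} with $U=A\cap\Bl(0,c_0/2)$ and a small constant $\gamma$. Since $D(B,K)\le2+|A\triangle K|$, we may assume that $|A\triangle K|$ is small. Then so is $|\co A\,\triangle K|$, and hence $\Bl(o,\gamma)\subset K\subset\Bl(0,C)$. In particular $d_K\asymp\min\{1,\dist(\cdot,\partial K)\}$.

If $X\in K$ and $Y\notin K$, both points lie within $|X-Y|$ of $\partial K$. Therefore
\[
\int_{B\setminus K}d_K\le C\Big(|A\setminus K|+\Pb(W=1)+\E\big[W\one\{\dist(X,\partial K)\le W\}\big]\Big)\le C(|A\setminus K|+\eta).
\]

For dyadic $r\le C$, let $\Omega_r$ consist of the $y\in K\setminus B$ with $2r\le\dist(y,\partial K)<4r$. If $B$ has density at least $3/4$ in $\Bl(y,r)$, then $y+v$ and $y-v$ both lie in $B$ for at least half of the $v\in\Bl(0,r)$. By \eqref{three}, such $y\in\Omega_r$ have measure $O(\eta)$.

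Define $c_1$ by $(1-c_1)^m=7/8$. Let $\Xi_r$ consist of the $x\in K$ with $r\le\dist(x,\partial K)\le5r$ that either lie outside $A$ or are moved by more than $c_1r$ under the measure preserving map $X\mapsto Y$. For $y\in\Omega_r$, this map sends $\Bl(y,(1-c_1)r)\setminus\Xi_r$ into $B\cap\Bl(y,r)$. So for each remaining $y\in\Omega_r$, the set $\Xi_r$ has density at least $1/8$ in $\Bl(y,r)$. By Fubini, $|\Omega_r|\le C\eta+8|\Xi_r|$. Each point lies in at most three sets $\Xi_r$, so
\[
\int_{K\setminus B}d_K\le C\sum_rr|\Omega_r|\le C\Big(\eta+|K\setminus A|+\E\big[W\one\{\dist(X,\partial K)\le CW\}\big]\Big).
\]
The constant inside the expectation does not depend on $\gamma$, so Lemma \ref{trace} completes the proof.
\end{proof}

\subsection{Proof of Lemmas}

\begin{proof}[Proof of Lemma \ref{lines}]
Let $A_u,B_u$ be the fibers over $u\in e^\perp$. Let $T$ be the Brenier map from $|B_u|\,du$ to $|A_u|\,du$, and put $r=|A_{Tu}|/|B_u|=1/\det DT$. The Jacobian $J$ of $(1-\lambda)\mathrm{id}+\lambda T$ is at least $\max\{r^{-\lambda},\kappa^{m-1}\}$. Write
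\[
|\lambda A_{Tu}+(1-\lambda)B_u|=(1-\lambda+\lambda r)|B_u|+\eps(u),\qquad\eps\ge0.
\]
Changing variables gives
\[
1+\lambda\eta\ge|S|\ge\int\Big((1-\lambda+\lambda r)r^{-\lambda}|B_u|+\eps J\Big)\,du.
\]
The factor $(1-\lambda+\lambda r)r^{-\lambda}$ is at least $1$, and at least $1+c\lambda$ when $r\notin[1/2,2]$. Hence $\int\eps J\le\lambda\eta$. Call $u$ good if $r\in[1/2,2]$ and $\eps<\min\{\lambda|A_{Tu}|,(1-\lambda)|B_u|\}$. The other $u$ carry mass $O(\eta)$ for $|B_u|\,du$.

Let $A^e,B^e,S^e$ be the unions, over good $u$, of $\co A_{Tu}$, $\co B_u$ and $\lambda\co A_{Tu}+(1-\lambda)\co B_u$. By Theorem \ref{freiman}, the parts of these intervals outside $A,B,S$ have length at most $\eps/\lambda$, $\eps/(1-\lambda)$ and $\eps$ respectively. Each interval has length $O(|A_{Tu}|)$. Integrating gives $|A^e\setminus A|+|B^e\setminus B|\le C\eta$ and $|S^e\setminus S|\le\lambda\eta$. Finally, $|A\cap A^e|$, $|B\cap B^e|$ and $|S\cap S^e|$ are all at least $\int_{\rm good}|B_u|\,du\ge1-C\eta$.
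\end{proof}

\begin{proof}[Proof of Lemma \ref{hull}]
For $v\in A-A$, the sets $S$ and $S-\lambda v$ contain a common translate of $(1-\lambda)B$. So $|S\setminus(S-\lambda v)|\le(m+1)\lambda$.

Let $\Sigma=\co\{x_0,\dots,x_m\}$ have maximal volume among simplices with vertices in $A$. Then $1\le|\co A|\le C|\Sigma|$. For an integer $k\ge1$, let
\[
U:=\{y:\ y+k\lambda(x_i-x_0)\in S\text{ for all }i\}\subset S.
\]
If $\lambda\le c_1:=1/(2m(m+1))$, take $k=\lfloor c_1/\lambda\rfloor$; then $|U|\ge1/2$. Otherwise take $k=1$; then $U\supset\lambda x_0+(1-\lambda)B$. In both cases $\sigma:=k\lambda\in[c,1]$ and $|U|\ge c$.

Applying \eqref{three} $m$ times, we get, for every $x\in\Sigma$,
\[
|U\cap(S-\sigma(x-x_0))|\ge|U|-C\eta\ge|U|/2.
\]
Integrating over $x\in\Sigma$ gives the second assertion. It also gives $|\Sigma||U|/2\le\sigma^{-m}|U||S|$, and hence the first.
\end{proof}

\begin{proof}[Proof of Lemma \ref{trace}]
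We may assume that $\eta$ is small in terms of $\gamma$. Let $Z=\lambda X+(1-\lambda)Y$, $Q=D^2\phi(Y)$ and $J=\det((1-\lambda)I+\lambda Q)$. Since $\det Q=1$, expanding $J$ and using the AM-GM inequality gives
\begin{equation}\label{jac}
J-1\ge\lambda(1-\lambda)^{m-1}(\operatorname{tr}Q-m)\ge c\lambda\,\vartheta(\|Q-I\|),\qquad\vartheta(s):=\min\{s,s^2\}.
\end{equation}
Also $\E J\le|S|\le1+\lambda\eta$. The density of $Z$ is at most $\one_S$, and so it differs from $\one_S$ by at most $\lambda\eta$ in $L^1$.

For a line $L$ with direction $e$, write $I_L=L\cap S^e$, and let the constant $R\ge2C_0$ bound the lengths of these intervals.\footnote{To make $I_L$ measurable jointly in the position and direction of $L$, replace it by a near minimizer of $|(S\cap L)\setminus I|+\lambda^{-1}|I\setminus S|$ among intervals $I$ of length at most $R$ with rational endpoints. The bounds of Lemma \ref{lines} persist.}

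\emph{Step 1: all but $O(\eta)$ of $S$ lies in a ball of radius $O(1)$.}
For $|v|>R$, Lemma \ref{lines} gives $|S\cap(S+v)|\le C\eta$. By Lemma \ref{hull} and Markov's inequality, some $\xi\in S$ satisfies
\[
|S\cap\Bl(\xi,R)|\ge c,\qquad|S\cap\Bl(\xi,10R)\setminus\Bl(\xi,R)|\le C\eta.
\]
The variable $V=|(1-\lambda)Y-\xi|$ differs from $|Z-\xi|$ by at most $\lambda R/2$. Thus $\Pb(V\le2R)\ge c$, and $V$ lies with probability $O(\lambda\eta)$ in some interval $[r,r+2\lambda R]\subset[2R,9R]$.

Let $B_1,B_2$ be the parts of $B$ where $V\le r$ and $V\ge r+2\lambda R$, with volumes $\mu_1,\mu_2$. The sets $\lambda A+(1-\lambda)B_i$ are disjoint, so Brunn-Minkowski gives
\[
1+\lambda\eta\ge\mu_1^{1-\lambda}+\mu_2^{1-\lambda}\ge1-C\lambda\eta+\lambda\mu_2\log(1/\mu_2).
\]
As $\mu_2\le1-c$, we get $\mu_2\le C\eta$. Hence $S':=S\cap\Bl(\xi,10R)$ satisfies $|S\setminus S'|\le C\eta$.

\emph{Step 2: the displacement is nearly constant on the intervals.}
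For each $z\in\R^m$ there is a unique $y(z)$ with $z\in(1-\lambda)y+\lambda\partial\phi(y)$. By monotonicity of $\partial\phi$, the map $y(\cdot)$ is $(1-\lambda)^{-1}$-Lipschitz; this is Minty's parametrization \cite{Min}. Then $w(z):=(z-y(z))/\lambda$ is $O(1/\lambda)$-Lipschitz, and almost surely
\[
w(Z)=X-Y,\qquad Dw(Z)=(Q-I)\big((1-\lambda)I+\lambda Q\big)^{-1}.
\]
By \eqref{jac}, $\E\,\vartheta(\|Dw(Z)\|)\le C\eta$. Lebesgue measure on $S^e$ exceeds the law of $Z$ by a mass $O(\lambda\eta)$, and $\|Dw\|\le C/\lambda$. So $\int_{S^e}\vartheta(\|Dw\|)\le C\eta$.

Let $G(L)$ be the minimum of $1$ and the oscillation of $w$ on $I_L$. By Cauchy-Schwarz, $G(L)^2\le C\int_{I_L}\vartheta(\|Dw\|)$ for almost every $L$. Hence, for every $e$,
\[
\int_{e^\perp}G(u+\R e)^2\,du\le C\eta.
\]

\emph{Step 3: choosing the center.}
For $\xi\in S'$, let $N_\xi$ be the set of $z\in S'$ such that $\xi$ and $z$ do not both belong to $I_L$, where $L$ is the line through them. Since $S'$ has bounded diameter, Fubini gives
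\[
\int_{S'}\Big(|N_\xi|+\int_{\mathbb S^{m-1}}G(\xi+\R e)^2\,de\Big)d\xi\le C\eta.
\]
The values of $Z$ in $S'$ for which $X\in U$ form a set of measure at least $\gamma/2$. Choose among them a $\xi$ for which the integrand is $O_\gamma(\eta)$, and let $o\in U$ be the corresponding value of $X$. Translate $B$ by $w(\xi)$. This moves $\xi$ to $o$ and subtracts $w(\xi)$ from the displacement. Outside an event of probability $O_\gamma(\eta)$ we now have
\[
|Z-o|\le C,\qquad W\le G_o\Big(\frac{Z-o}{|Z-o|}\Big),\qquad\text{where }\int_{\mathbb S^{m-1}}G_o^2\le C_\gamma\eta.
\]
Polar coordinates give $\E W^2\le C_\gamma\eta$, so we may also discard the event $W=1$.

On what remains, $|Z-X|\le W$. The gauge of $K$ centered at $o$ is $\gamma^{-1}$-Lipschitz. So if $\dist(X,\partial K)\le W/\gamma$, its value at $Z$ is within $2G_o/\gamma^2$ of $1$. On the ray from $o$ with direction $e$, this confines $Z$ to an interval of length $O_\gamma(G_o(e))$. The required expectation is therefore at most $C_\gamma\int G_o^2+C_\gamma\eta\le C_\gamma\eta$.
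\end{proof}

\begin{proof}[Proof of Lemma \ref{cells}]
Discard the indices with $|A_i|=0$. Brenier's theorem with target $\sum_i|A_i|\delta_{\nabla l_i}$ gives constants $c_i$ such that the sets $B_i:=B\cap\{l_i+c_i=\max_j(l_j+c_j)\}$ have $|B_i|=|A_i|$. On $\lambda A_i+(1-\lambda)B_i$, the maximum of the functions $l_j+(1-\lambda)c_j$ is attained at $j=i$. These subsets of $S$ therefore overlap only in null sets, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{simplex}]
Normalize the pair. Let $\Delta=\co A$, with barycentric coordinates $x_0,\dots,x_m$.

\emph{Step 1: for each $\rho\in(0,1)$, the set $\Delta_\rho:=\{\min_ix_i\ge\rho\}$ satisfies $|\Delta_\rho\setminus A|\le C_\rho\eta$.}
We may assume that $\eta$ is small in terms of $\rho$. Fix $i$ and let $\mu(s)=|A\cap\{x_i\ge1-s\}|$. If $\mu(s)\ge C\eta$, then by Lemmas \ref{cells} and \ref{hull} the convex hull of this piece has volume $O(\mu(s))$. The hull contains the $i$th vertex, so (C4) gives $\mu((1-c)s)\ge\mu(s)/2$. Iterating from $s=1$ gives $\mu(\rho)\ge c_\rho$.

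Let $X_i$ be independent and uniform on $A\cap\{x_i\ge1-\rho\}$. Their convex combinations have densities $O_\rho(1)$. Integrating \eqref{three} over $|v|\le C$ and adding one point at a time, we see that each fixed convex combination lies outside $A$ with probability $O_\rho(\eta)$. Averaging over the weights gives $\E|\co\{X_i\}\setminus A|\le C_\rho\eta$.

It remains to see that $\co\{X_i\}\supset\Delta_\rho$. In barycentric coordinates, $X_i=(1-\rho)e_i+\rho y_i$ with $y_i\in\Delta$. For $x\in\Delta_\rho$, the map $\theta\mapsto(x-\rho\sum_i\theta_iy_i)/(1-\rho)$ sends $\Delta$ to itself, and a fixed point satisfies $x=\sum_i\theta_iX_i$.

\emph{Step 2: small simplices.}
Put $\theta:=1-(|A|/|\Delta|)^{1/m}$. By Step 1, $\theta\to0$ as $\eta\to0$, uniformly in the pair and in $\lambda$. Let $N>2(m+1)$, and assume that $\eta$ is small in terms of $N$. Fix $k\in\mathbb Z_{\ge0}^{m+1}$ with $1\le N-\sum_ik_i\le2(m+1)$, and let $I=\{i:k_i>0\}$.

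For $q\in\R_{\ge0}^I$ with $r(q):=1-\sum_iq_i\ge0$, let $P(q):=\{x:x_i\ge q_i\text{ for }i\in I\}$. Then $|P(q)\cap\Delta|=r(q)^m|\Delta|$. Define $\alpha,\beta,\sigma\ge0$ by
\[
|A\cap P(q)|=\alpha(q)^m|\Delta|,\quad|B\cap P(q)|=\beta(q)^m|\Delta|,\quad|S\cap P(q)|=\sigma(q)^m|\Delta|.
\]
Let $(q^0_l)_{l\in\mathbb Z/N\mathbb Z}$ list each basis vector $e_i$ exactly $k_i$ times, the other entries being zero. Define $(q^{j+1}_l)_l$ by the cyclic system
\[
q^{j+1}_l=\lambda q^j_l+(1-\lambda)q^{j+1}_{l-1},\qquad\text{that is,}\qquad q_l^{j+1}=\sum_{d=0}^{N-1}\frac{\lambda(1-\lambda)^d}{1-(1-\lambda)^N}\,q^j_{l-d}.
\]
This averaging preserves the mean $k/N$, and its weights are at least $\kappa^N/N$. So for $j\ge1$, the coordinates of $q^j_l$ and the number $r(q^j_l)$ are all $\Omega_N(1)$. Moreover, for some $j_0=O_N(1)$, every $q^{j_0}_l$ is within $1/N$ of $k/N$ in each coordinate.

The sets $P(q_l^j)$ with $1\le j\le j_0$ involve $O_N(1)$ hyperplanes. For some $\gamma=\Omega_N(1)$, half of $A$ is at distance at least $\gamma$ from all of them. Apply Lemma \ref{trace} to this half and to the half-spaces containing $o$. Each such hyperplane $\Pi$ then separates $X$ from $Y$ with probability at most
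\[
\Pb(W=1)+\Pb\big(\dist(X,\Pi)\le\sqrt\eta\big)+\eta^{-1/2}\,\E\big[W\one\{\dist(X,\Pi)\le W\}\big]\le C_N\sqrt\eta.
\]

For $q=q_l^j$ with $1\le j\le j_0$, partition $\R^m$ into $P(q)$ and the convex cells
\[
\{x_i<q_i,\ x_{i'}\ge q_{i'}\text{ for all }i'\in I\text{ with }i'<i\},\qquad i\in I.
\]
Each part $P$ meets $\Delta$, and hence $A$, in volume $\Omega_N(1)$. Also $|A\cap P|$ and $|B\cap P|$ differ by $O_N(\sqrt\eta)$. By \eqref{gap}, the means $M_1$ and $M_{1/m}$ of these two numbers differ by $O_N(\lambda\eta)$. Apply Brunn-Minkowski in every part other than $P(q)$, and subtract from $|S|\le1+\lambda\eta$. This gives
\[
\sigma(q)\le\lambda\alpha(q)+(1-\lambda)\beta(q)+C_N\lambda\eta.
\]
On the other hand, Brunn-Minkowski gives
\[
\sigma(q_l^{j+1})\ge\lambda\alpha(q^j_l)+(1-\lambda)\beta(q^{j+1}_{l-1}).
\]
This includes $j=0$, because $A\cap P(e_i)$ contains a vertex of $\Delta$ and so is nonempty.

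When we combine these inequalities and sum over $l$, the terms with $\beta$ cancel. Dividing by $\lambda$ leaves $\sum_l\alpha(q^{j+1}_l)\ge\sum_l\alpha(q^j_l)-C_N\eta$. The sum $\sum_lr(q_l^j)$ does not depend on $j$, and $\sum_l(r-\alpha)(q_l^0)\le2(m+1)\theta$. So some $q=q_l^{j_0}$ has $r(q)-\alpha(q)\le C\theta/N+C_N\eta$. Since $r(q)\le C/N$,
\begin{equation}\label{small}
|(P(q)\cap\Delta)\setminus A|\le CN^{-m}\theta+C_N\eta.
\end{equation}

\emph{Step 3: covering.}
For $x\in\Delta\setminus\Delta_{2/N}$, put $k_i=\max\{\lfloor Nx_i\rfloor-1,0\}$. This $k$ is admissible in Step 2 and has a zero coordinate, so there are $O(N^{m-1})$ possibilities for it. The corresponding $P(q)$ contains $x$. By \eqref{small} and Step 1,
\[
\theta\le|\Delta\setminus A|\le C\theta/N+C_N\eta.
\]
Choosing $N$ to be a large constant proves the lemma.
\end{proof}

\section{Preliminary results for Theorems \ref{linear} and \ref{compare}}\label{sec:lev}

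From now on $\lambda\le1/2$, and constants depend on $n$ and $p_+$. Put
\[
m:=n+1,\qquad\eta:=\delta/\lambda,\qquad\bar p:=\min\{p,-1/(2n)\},\qquad u_*:=\Lambda\eta/\zeta.
\]
Here $\Lambda$ is a large constant, on which $C$ and $c$ do not depend. Note that $1+n\bar p\asymp\zeta$, and that the hypothesis on $h$ persists when $p$ decreases. Both theorems are trivial unless $u_*$ is small, so we assume that it is.

We may also assume that $f,g$ take finitely many values, that the sets $F_t=\{f\ge t\}$ and $G_t=\{g\ge t\}$ are finite unions of closed cubes for $t>0$, and that $h$ is the least admissible function. To see this, first approximate $f,g$ from below by simple functions with compact level sets. Then approximate these sets from outside by unions of cubes, so that the finitely many sumsets decrease to the original ones. Finally, renormalize the integrals. This can be done so that $\delta$ at most doubles and $f,g$ change by at most $\delta$ in $L^1$. That is harmless, because $\D(\cdot,\ell)$ is $1$-Lipschitz in $L^1$.

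Let $H_t=\{h\ge t\}$. For $u\in[0,1]$, define $a(u)\le\max f$ and $b(u)\le\max g$ by
\[
\int\min\{f,a(u)\}\,dx=\int\min\{g,b(u)\}\,dx=u.
\]
These functions are increasing, convex and piecewise linear. They vanish at $0$, and $a'=1/|F_a|$, $b'=1/|G_b|$. Put $\tau_r:=M_r(a,b)$ and $\rho:=|\log(a/b)|$.

\begin{lem}\label{height}
For $r\in\{\bar p,\min\{p,0\}\}$ we have $|H_{\tau_r}|\tau_r'=1+e_r$, where $e_r\ge0$ and $\int_0^1e_r\,du\le\delta$. In particular, $u\le\int\min\{h,\tau_r(u)\}\,dx\le u+\delta$. Moreover,
\[
\int_0^1\min\{1,\rho^2\}\,du\le C\eta/\zeta.
\]
\end{lem}

\begin{lem}\label{apriori}
There is $u_0\in[1-3u_*,1-2u_*]$ such that, for all $u\in[u_*,u_0]$,
\[
\rho(u)\le C\qquad\text{and}\qquad a\big(u-c\min\{\zeta u,1-u\}\big)\ge c\,a(u).
\]
\end{lem}

Write $a_0=a(u_0)$, $b_0=b(u_0)$, $f_0=\min\{f,a_0\}$ and $g_0=\min\{g,b_0\}$.

We linearize $M_p$ by using the coordinate $s=\chi(t)$, where $\chi(t)=-t^p/p$, or $\chi(t)=-\log t$ if $p=0$. Thus $s$ increases as $t$ decreases. In $\R^m$, sums, convex hulls and volumes refer to the coordinates $(x,s)$. The original measure is $d\mu=dx\,dt=t^{1-p}dx\,ds$. For $0\le u'<u$, with $u'>0$ if $p<1$, let
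\[
A[u',u]:=\{(x,\chi(t)):\ f(x)>0,\ a(u')\le t\le\min\{f(x),a(u)\}\},
\]
and define $B[u',u]$ from $g$ and $b$ in the same way. These are finite unions of boxes, with volumes $\int_{u'}^ua^{p-1}$ and $\int_{u'}^ub^{p-1}$.

\begin{lem}\label{pieces}
Let $r=\min\{p,0\}$ and $u\in[u_*,u_0]$. Suppose that $A=A[u',u]$ and $B=B[u',u]$ satisfy $|A|\asymp|B|$. Then $A$ and a dilate of $B$ form an $\eta'$-pair, with a weight at most $1-c$, for every $\eta'>0$ such that
\[
\eta'|A|\ge\frac C\lambda\Big(\int_{u'}^u\tau_r^{p-1}e_r+a(u)^{p-1}E(u)\Big),\qquad E(u):=\int_{\tau_r(u)}^{\tau_p(u)}|H_t|\,dt.
\]
If $p\le1$, then $E(u)\le\delta$. If $p>1$, then $E(u)\le\delta+C\lambda(1-u)$ and $E(u)\le C\lambda u\rho(u)^2$.
\end{lem}

\begin{lem}\label{bands}
Let $p<1$. There are levels $a_k=a(u_k)=2^{1-k}a_1$, $1\le k\le N$, with $ca_0\le a_1\le a_0/2$ and $u_*\le u_N\le2u_*$, for which the following holds. Put
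\[
A_k=A[u_k,u_0],\quad B_k=B[u_k,u_0],\quad r_k=\Big(\frac{|B_k|}{|A_k|}\Big)^{1/m},\quad\omega_k=a_k^{1-p},\quad V_k=\omega_k|A_k|.
\]
Then $r_k\asymp1$, and $(A_k,r_k^{-1}B_k)$ is an $\eta_k$-pair with a weight at most $1-c$, where
\[
\eta_k\le\frac C\Lambda,\qquad\sum_kV_k\eta_k\le C\eta,\qquad V_1\rho(u_1)^2+\sum_kV_k(r_k-1)^2\le\frac{C\eta}\zeta.
\]
\end{lem}

\subsection{Proof of Lemmas}

\begin{proof}[Proof of Lemma \ref{height}]
We have $H_{\tau_r}\supset\lambda F_a+(1-\lambda)G_b$. The inequalities of Brunn-Minkowski and H\"older give
\begin{align*}
|H_{\tau_r}|\tau_r'&\ge\big(\lambda(a')^{-1/n}+(1-\lambda)(b')^{-1/n}\big)^n\,\tau_r^{1-r}\big(\lambda a^{r-1}a'+(1-\lambda)b^{r-1}b'\big)\\
&\ge\frac{M_{1/m}(a^{r-1},b^{r-1})}{M_{r/(r-1)}(a^{r-1},b^{r-1})}.
\end{align*}
The two exponents differ by $\frac{1+nr}{m(1-r)}>0$, so $e_r\ge0$. The layer cake formula gives $\int e_r\le\delta$. For $r=\bar p$, \eqref{gap} gives $e_r\ge c\lambda\zeta\min\{1,\rho^2\}$.
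\end{proof}

\begin{proof}[Proof of Lemma \ref{apriori}]
We may assume that $p=\bar p$. Let $q=p/(1+np)$, so that $q\le-1/n$ and $|q|\asymp1/\zeta$. Use the variable $z=u^q-1\ge0$, and write $\alpha(z)=a(u)^p$ and $\beta(z)=b(u)^p$. Both functions are positive and increasing in $z$. Put
\[
\nu(u):=\frac u{|q|}\cdot\frac z{1+z}=\frac u{|q|}\big(1-u^{|q|}\big)\ge c\min\{\zeta u,1-u\}.
\]
Let $u\in[u_*,1-u_*]$. Then $\nu(u)\ge c\Lambda\eta\ge4\eta$, and hence
\[
(u+\delta)^q\ge(1+z)(1-|q|\delta/u)\ge1+(1-\lambda/4)z.
\]

Suppose that $x,y\ge0$ satisfy $\lambda x+(1-\lambda)y\le(1-\lambda/4)z$, and let $u',u''$ be the corresponding masses. Then $M_q(u',u'')\ge u+\delta$. Applying \eqref{BBL} to $\min\{f,a(u')\}$ and $\min\{g,b(u'')\}$ gives
\[
\int\min\{h,M_p(a(u'),b(u''))\}\,dx\ge u+\delta\ge\int\min\{h,\tau_p(u)\}\,dx.
\]
Thus $M_p(a(u'),b(u''))\ge\tau_p(u)$, which means that
\[
\lambda\alpha(x)+(1-\lambda)\beta(y)\le\lambda\alpha(z)+(1-\lambda)\beta(z).
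\]
Let $t=\lambda/(1-\lambda)\le1$. The choices $x=z/2$ and $x=5z/4$ give
\begin{equation}\label{two}
\begin{aligned}
\beta((1+t/4)z)-\beta(z)&\le t\big(\alpha(z)-\alpha(z/2)\big),\\
t\big(\alpha(5z/4)-\alpha(z)\big)&\le\beta(z)-\beta((1-t/2)z).
\end{aligned}
\end{equation}

Since $\Lambda$ is large, Lemma \ref{height} provides $u_0\in[1-3u_*,1-2u_*]$ with $\rho(u_0)\le1$. Let $z_0$ correspond to $u_0$. As $z$ is a convex function of $1-u$ vanishing at $0$, the point $4z_0/5$ corresponds to a mass at most $1-u_*$. Let $z$ correspond to $u\in[u_*,u_0]$, and integrate \eqref{two} over $[4z_0/5,z]$ with respect to the logarithmic measure. Both sides telescope, and monotonicity gives
\[
\beta(z)\le\beta(z_0)+C\alpha(z),\qquad\alpha(9z/8)\le C\big(\alpha(z_0)+\beta(z)\big).
\]
Since $\alpha(z_0)\asymp\beta(z_0)$, we obtain $\alpha(9z/8)\le C\beta(z)\le C\alpha(z)$. Finally, the mass corresponding to $9z/8$ is $u\big(1+\frac z{8(1+z)}\big)^{1/q}\le u-c\nu(u)$.
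\end{proof}

\begin{proof}[Proof of Lemma \ref{pieces}]
Up to a null set, $\lambda A+(1-\lambda)B$ lies in the part of $\hyp h$ with $\tau_r(u')\le t\le\tau_p(u)$. Its volume is therefore at most
\[
\int_{u'}^u\tau_r^{p-1}(1+e_r)+Ca(u)^{p-1}E(u).
\]
We have $\tau_r^{p-1}\le M_{1/m}(a^{p-1},b^{p-1})$, and $M_{1/m}$ is concave and homogeneous. So $\int_{u'}^u\tau_r^{p-1}\le M_{1/m}(|A|,|B|)$. Dilating $B$ to the volume of $A$ changes the weight to $\lambda'=\lambda/\big(\lambda+(1-\lambda)(|B|/|A|)^{1/m}\big)$. Since $\lambda'\asymp\lambda$ and $\lambda'\le1-c$, the first assertion follows.

If $p\le0$ then $E=0$. Let $p>0$ and $x,y>0$. Superadditivity of $M_p$ for $p\le1$, and its convexity for $p>1$, give
\[
M_p(a+x,b+y)\ge\tau_p+\gamma\,x^\lambda y^{1-\lambda},
\]
with $\gamma=1$ and $\gamma=(\tau_0/\tau_p)^{p-1}\ge1-C\lambda$ respectively. Applying Pr\'ekopa-Leindler to $(f-a)_+$ and $(g-b)_+$ gives $\int(h-\tau_p)_+\ge\gamma(1-u)$. Since $\int\min\{h,\tau_0\}\ge u$, we get $E\le\delta+(1-\gamma)(1-u)$. Finally, by \eqref{gap},
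\[
E\le(\tau_p/\tau_0-1)\,\tau_0|H_{\tau_0}|\le C\lambda\rho^2(u+\delta)\le C\lambda\rho^2u.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{bands}]
By Lemma \ref{apriori}, there is a constant $c_1\in(0,1)$ such that $\int_{c_1a(u)}^{a(u)}|F_t|\,dt\ge c\Lambda\eta$ for $u\in[u_*,u_0]$. Hence
\begin{equation}\label{mass}
t|F_t|\ge c\Lambda\eta\qquad\text{for }a(u_*)\le t\le c_1a_0.
\end{equation}
By convexity, $a(u_*)\le2u_*a_0<c_1a_0/4$. The previous lemmas give $\int_{u_*}^{u_0}\rho^2\,du\le C\eta/\zeta$, and $du=|F_a|\,da$. So we can choose $a_1\in[c_1a_0/4,c_1a_0/2]$ with $a_1|F_{a_1}|\rho(u_1)^2\le C\eta/\zeta$. As $V_1\le Ca_1|F_{a_1}|$, this bounds $V_1\rho(u_1)^2$. Let $N$ be the last index with $a_N\ge a(u_*)$. Convexity gives $u_N\le2u_*$.

Since $\rho\le C$ on $[u_*,u_0]$, we have $r_k\asymp1$. By Lemma \ref{pieces} and Cauchy-Schwarz, we may take
\[
|A_k|\eta_k=\frac C\lambda\Big(\int_{u_k}^{u_0}a^{p-1}e_r+a_0^{p-1}\delta\Big),\qquad\text{and}\qquad|A_k|(r_k-1)^2\le C\int_{u_k}^{u_0}a^{p-1}\rho^2.
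\]
Multiply by $\omega_k$ and sum, using
\begin{equation}\label{geom}
\sum_{k:\,a_k\le t}\omega_k\le Ct^{1-p}.
\end{equation}
This bounds both sums. Finally $V_k\ge ca_k|F_{2a_k}|\ge c\Lambda\eta$ by \eqref{mass}, so $\eta_k\le C/\Lambda$.
\end{proof}

\section{Proof of Theorem \ref{linear}}\label{sec:lin}

\subsection{The case $p<1$}

Use the notation of Lemma \ref{bands}, and put $s_k=\chi(a_k)$ and $P_k=\co A_k$. For large $\Lambda$, Proposition \ref{sets}(i) gives
\begin{equation}\label{holes}
\sum_k\omega_k|P_k\setminus A_k|\le C\eta.
\end{equation}
We cannot simply use $P_N$, because points where $f$ is tiny may enlarge the hull where $f$ is large. Instead we fix facets as $k$ increases.

Let $K_1=P_1$ and $\mathcal L_1=\emptyset$. For $k\ge2$, put
\[
K_k:=P_k\cap\{l\le0\text{ for all }l\in\mathcal L_{k-1}\}.
\]
Consider each facet of $K_k$ that meets $\{s\le s_{k-1}\}$ and is not defined by a member of $\mathcal L_{k-1}$. It is defined by an affine function $l$ with $l\le0$ on $P_k$. Choose a point $q_l$ of this facet with $s\le s_{k-1}$, and set $k(l)=k$. Adding these functions to $\mathcal L_{k-1}$ gives $\mathcal L_k$.

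The sets $K_k$ increase. Let $K=K_N$ and $\mathcal L=\mathcal L_N$. Then $l'(q_l)\le0$ for all $l,l'\in\mathcal L$. Each $P_k$ is closed under increasing $s$ up to $s_k$, so each $l\in\mathcal L$ is nonincreasing in $s$. Hence $K$ is the part with $t\ge a_N$ of the hypograph of a $p$-concave function $\ell$, supported on the projection of $K$.

\begin{clm}
$\mu(K\setminus A_N)\le C\eta$.
\end{clm}

\begin{proof}
For $k\ge2$ we have $K\cap\{s\le s_{k-1}\}\subset K_k\subset P_k$. Indeed, suppose that $z\notin K_k$ has $s\le s_{k-1}$. The segment from an interior point of $K_1$ to $z$ leaves $K_k$ through a facet meeting $\{s\le s_{k-1}\}$. So $l(z)>0$ for some $l\in\mathcal L_k$, and $z\notin K$. Also $K\subset P_N$. The claim now follows from \eqref{holes}.
\end{proof}

\begin{clm}
$\mu(A_N\setminus K)\le C\eta/\zeta$.
\end{clm}

\begin{proof}
Up to a null set, $A_N\setminus K$ is covered by the disjoint sets
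\[
Z_l:=\{l>0\}\cap\{l>l'\text{ for all }l'\in\mathcal L\setminus\{l\}\}.
\]
The homothety with center $q_l$ and ratio $1/2$ maps $Z_l$ into itself. Fix $l$ and let $k=k(l)$. Put
\[
\Phi(\sigma):=|A_N\cap Z_l\cap\{s\le\sigma\}|,\qquad\eps_{l,i}:=|Z_l\cap(P_i\setminus A_i)|.
\]
Then $\Phi(\sigma)=0$ for $\sigma\le s_k$. If $s_{i-1}<\sigma\le s_i$ with $i>k$, then the homothety also maps $P_i$ into itself, so
\[
\Phi(\sigma)\le2^m\Big(\Phi\Big(\frac{\sigma+s_{k-1}}2\Big)+\eps_{l,i}\Big).
\]

Iterate this from $\sigma=s_j$ until $\sigma\le s_k$. If the $\nu$th iterate lies in $(s_{i-1},s_i]$ with $i>k$, then
\[
2^\nu\le\frac{s_j-s_{k-1}}{s_{i-1}-s_{k-1}}\le\frac{s_j-s_{i-2}}{s_{i-1}-s_{i-2}}=R_{j-i},\qquad R_d:=\sum_{e=0}^{d+1}2^{-pe}.
\]
The terms with a given $i$ form a geometric series, so $\Phi(s_j)\le C\sum_{i\le j}R_{j-i}^m\,\eps_{l,i}$. Summing over $l$ and then over $j$ gives
\[
\mu(A_N\setminus K)\le C\sum_j\omega_j|A_j\setminus K|\le C\Big(\sum_{d\ge0}2^{-(1-p)d}R_d^m\Big)\sum_i\omega_i|P_i\setminus A_i|.
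\]
If $p\le-1/(2n)$, the terms of the series in $d$ are $O(2^{-(1+np)d})$, so its sum is $O(1/\zeta)$. Otherwise $R_d\le(d+2)2^{(d+1)\max\{0,-p\}}$, and the sum is $O(1)$. Now use \eqref{holes}.
\end{proof}

The mass of $f$ at heights above $a_0$ or below $a_N$ is at most $5u_*$. The mass of $\ell$ at heights below $a_N$ is at most $a_N|\co F_{a_N}|$. The part of $P_N$ with $t\le2a_N$ contains a cone over $\co F_{a_N}$ with apex at $t=2a_N$. Therefore
\[
a_N|\co F_{a_N}|\le C\big(a_N|F_{a_N}|+\omega_N|P_N\setminus A_N|\big)\le Cu_*.
\]
Together with the two claims, this gives $\int|f-\ell|\le C\Lambda\eta/\zeta$.

\subsection{The case $p\ge1$}

Here $\zeta=1$. Fix $\Lambda$ as required by Lemma \ref{apriori}, and let constants depend on it. We first check that
\begin{equation}\label{doubling}
a(u)\le Ca(u/8)\qquad\text{for }8u_*\le u\le u_0.
\end{equation}
For $u\le1/2$ this follows by iterating Lemma \ref{apriori}. For larger $u$, use the hypothesis on $h$ at a fixed point $x$ with $f(x)\ge a_0$. With Lemma \ref{height}, it gives
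\[
u_0+\delta\ge\int\min\{h,\tau_0(u_0)\}\,dx\ge(1-\lambda)^n\int(a_0/g_0)^\lambda g_0\,dx.
\]
By Jensen's inequality and $a_0\asymp b_0$, we get $\int g_0\log(b_0/g_0)\le C$. By the layer cake formula, $\int_0^{u_0}\log(b_0/b)\,du\le C$. Hence $b(1/16)\ge cb_0$, and \eqref{doubling} follows.

For $k\ge1$, let $u_k$ minimize $\rho$ on $[4^{-k}/2,4^{-k}]$. Let $N$ be the last index with $4^{-N}\ge\Lambda'\eta$, where $\Lambda'$ is another large constant. For $0\le k\le N$, put
\[
a_k=a(u_k),\qquad A_k=A[0,u_k],\qquad B_k=B[0,u_k],\qquad P_k=\co A_k.
\]
By \eqref{doubling}, $a_k\asymp a_{k+1}$ and $|A_k|\asymp|B_k|\asymp u_ka_k^{p-1}$. The polytope $P_0$ is the closed hypograph of a $p$-concave function $\ell\ge f_0$. It suffices to show that $\mu(P_0\setminus A_0)\le C\eta$. For $p=1$, $\mu$ is the volume, so this follows from Lemma \ref{pieces} and Proposition \ref{sets}(i).

Let $p>1$. By Lemmas \ref{pieces} and \ref{height}, $\sum_kE(u_k)\le C\delta$. By convexity of $a$ and $b$, we have $\tau_0(u)\le(u/u_k)\tau_0(u_k)$ for $u\le u_k$. So Lemma \ref{pieces} yields $\eta_k$-pairs with $\sum_ku_k\eta_k\le C\eta$. In particular $\eta_k\le C/\Lambda'$, and Proposition \ref{sets}(i) gives
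\[
\sum_ka_k^{1-p}|P_k\setminus A_k|\le C\eta.
\]

Let $Q$ be a convex body in $\{0\le t\le t_0\}$ that touches $\{t=t_0\}$. By (C4), the proportion of $Q$ with $t\le t'$ is at most $m(t'/t_0)^p$. Summing over dyadic $t'$ gives
\begin{equation}\label{pyramid}
\mu(Q)\le Ct_0^{1-p}|Q|.
\end{equation}
In particular, $\mu(P_N)\le Cu_N$.

Add the missing vertices of $P_k$ to $P_{k+1}$ one at a time. This decomposes $P_k\setminus P_{k+1}$ into pyramids whose apexes have $t>a_{k+1}$. Their parts with $t\le a_{k+1}$ miss $A_k$ up to null sets, and \eqref{pyramid} applies to them. On $\{t\ge a_{k+1}\}$ the density of $\mu$ is $O(a_k^{1-p})$. Thus
\[
\mu(P_0\setminus A_0)\le\mu(P_N)+C\sum_{k<N}a_k^{1-p}|P_k\setminus A_k|\le C\Lambda'\eta.
\]
This completes the proof of Theorem \ref{linear}.\qed

\section{Proof of Theorem \ref{compare}}\label{sec:com}

A $p$-concave function is $\bar p$-concave, and $\D$ does not involve $p$. So we may assume that $p=\bar p$, and all constants depend only on $n$. Now $s=t^p/|p|$ is positive.

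Use the notation of Lemma \ref{bands}. Put $s_k=\chi(a_k)$ for $k\ge0$, and for $k\ge1$ put
\[
P_k=\co A_k,\qquad\|\cdot\|_k=\|\cdot\|_{P_k},\qquad\eps_k=\eta_k+(r_k-1)^2.
\]
Then $\sum_kV_k\eps_k\le C\eta/\zeta$. By Proposition \ref{sets}, $|P_k\setminus A_k|\le C\eta_k|A_k|$, and there are homotheties $\Theta_k$ of ratio $r_k$ such that
\begin{equation}\label{local}
D(\Theta_k^{-1}B_k,K)\le C(\eta_k|A_k|+|A_k\triangle K|)\qquad\text{for every convex body }K.
\end{equation}
Fix $z_0\in P_1$ with last coordinate $s_0$, and write $\Theta_kz=z+v_k+(r_k-1)(z-z_0)$. Taking $K=P_k$ and using (C1) gives
\begin{equation}\label{close}
|B_k\triangle\Theta_kP_k|\le C\sqrt{\eta_k}\,|P_k|,\qquad|B_k\triangle(P_k+v_k)|\le C\sqrt{\eps_k}\,|P_k|.
\end{equation}

\subsection{One translation for all levels}

The masses $V_k$ may decay very slowly when $\zeta$ is small. The next claim shows that growth of the bodies $P_k$ makes up for this.

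\begin{clm}\label{decay}
We have $|P_{k+1}|\le C|P_k|$. For $j\le k$ and $v\in\R^m$,
\[
V_k\|v\|_k^2\le C2^{-c(k-j)}V_j\|v\|_j^2.
\]
\end{clm}

\begin{proof}
Let $M$ be a large constant, and take $\Lambda$ large in terms of $M$. Suppose that $k=j+d$ with $d\le M$. The homothety with center $z_0$ and ratio $(s_j-s_0)/(s_k-s_0)\ge c2^{pd}$ maps $P_k$ onto a subset $Q$ of $P_k\cap\{s\le s_j\}$. Moreover,
\[
|Q\setminus P_j|\le|P_k\setminus A_k|\le|Q|/2.
\]
By (C2), $P_k-P_k\subset C2^{-pd}(P_j-P_j)$, with $C$ independent of $M$. This proves the first assertion.

By (C3), it also gives $|P_k|\,\|v\|_k\le C2^{-npd}|P_j|\,\|v\|_j$. Since $\|v\|_k\le\|v\|_j$ and $\omega_k=2^{-(1-p)d}\omega_j$,
\[
V_k\|v\|_k^2\le C2^{-(1+np)d}\,2^{pd}\,V_j\|v\|_j^2\le C2^{-d/(2n)}V_j\|v\|_j^2.
\]
Choose $M$ so that the last factor is at most $1/2$ for $d=M$, and iterate.
\end{proof}

\begin{clm}\label{translate}
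After translating $g$, we have $\sum_kV_k\|v_k\|_k^2\le C\eta/\zeta$.
\end{clm}

\begin{proof}
We first show that
\begin{equation}\label{step}
\|v_{k+1}-v_k\|_{k+1}^2\le C(\eps_k+\eps_{k+1}).
\end{equation}
By the first bound in \eqref{close}, both $\Theta_kP_k$ and $\Theta_{k+1}P_{k+1}$ contain most of $B_k$. So they intersect, and the left-hand side of \eqref{step} is $O(1)$. We may therefore assume that $\eps:=\eps_k+\eps_{k+1}$ is small.

Write $U\approx U'$ if $|U\triangle U'|\le C\sqrt\eps|P_k|$. Since $B_k=B_{k+1}\cap\{s\le\chi(b(u_k))\}$, \eqref{close} gives
\[
P_k+v_k\approx(P_{k+1}\cap\{s\le s'\})+v_{k+1}\quad\text{for some }s'.
\]
Also $P_k\approx P_{k+1}\cap\{s\le s_k\}$. These two truncations of $P_{k+1}$ are nested, and their volumes differ by $O(\sqrt\eps)|P_k|$. Hence $P_k+v_k\approx P_k+v_{k+1}$, and (C3) gives \eqref{step}.

Next, let $\sigma$ be the last coordinate of $v_1$. We show that
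\begin{equation}\label{vertical}
|\sigma|\le C\big(\sqrt{\eps_1}+\rho(u_1)\big)s_1.
\end{equation}
Since $\Theta_1P_1$ meets $B_1$, we have $|\sigma|\le Cs_1$. So we may assume that $\eps_1$ is small. The sets $P_1+v_1$ and $B_1$ are unions of segments parallel to the $s$-axis, of length $O(s_1)$, which end at $s_1+\sigma$ and at $s_1':=\chi(b(u_1))$ respectively. Their symmetric difference therefore has volume at least $c\min\{1,|s_1+\sigma-s_1'|/s_1\}|P_1|$. Now \eqref{vertical} follows from \eqref{close} and $|s_1'-s_1|\le C\rho(u_1)s_1$.

Translating $g$ adds the same horizontal vector to all the $v_k$, so we may arrange that $v_1=(0,\sigma)$. The body $P_1$ contains a segment of length $s_1-s_0\ge cs_1$ parallel to the $s$-axis. By \eqref{vertical} and Lemma \ref{bands}, $V_1\|v_1\|_1^2\le C\eta/\zeta$. With $v_0:=0$, Claim \ref{decay} gives
\[
\sqrt{V_k}\,\|v_k\|_k\le C\sum_{j\le k}2^{-c(k-j)}\sqrt{V_j}\,\|v_j-v_{j-1}\|_j.
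\]
We conclude by Young's convolution inequality, \eqref{step} and $V_j\le CV_{j-1}$.
\end{proof}

\subsection{Conclusion}

Let $\ell$ be as in the theorem, and let $K_k$ be the closure of $\{(x,\chi(t)):a_k\le t\le\ell(x)\}$. Put
\[
\beta_k:=\eps_k+\|v_k\|_k^2+\frac{|A_k\triangle K_k|}{|A_k|}.
\]
By Claim \ref{translate} and \eqref{geom},
\begin{equation}\label{beta}
\sum_kV_k\beta_k\le C\eta/\zeta+C\int|f_0-\ell|\,dx\le C\Big(u_*+\int|f-\ell|\,dx\Big).
\end{equation}
Fix a constant $R\ge2$ such that $b(u_k)\le Ra_k$ for all $k$, and $a_0,b_0\le Ra_1$. Let $\D_k$ be the contribution to $\D(g_0,\ell)$ of the heights $t\in[Ra_k,2Ra_k]$. At these heights the hypographs of $g_0$ and $\ell$ agree with $B_k$ and $K_k$ up to null sets, and $\mu$ has density $O(\omega_k)$.

\begin{clm}\label{last}
$\D_k\le CV_k\beta_k$.
\end{clm}

\begin{proof}
If $\beta_k\ge c$, this follows from $|B_k\triangle K_k|\le C|A_k|+|A_k\triangle K_k|$. So let $\beta_k$ be small. Then $K:=K_k$ is a convex body, and $\|\cdot\|_K\asymp\|\cdot\|_k$ by (C2).

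The map $\Theta_k$ moves a point $z$ by at most $C\sqrt{\beta_k}(1+\|z-z_0\|_K)$ in this norm. So if $d_K(z)\ge C\sqrt{\beta_k}$, then $z$ and $\Theta_kz$ lie on the same side of $\partial K$, and $d_K(\Theta_kz)\le2d_K(z)$. By (C1), the other points have volume $O(\sqrt{\beta_k})|K|$, and they satisfy $d_K(\Theta_kz)\le C\sqrt{\beta_k}$. With \eqref{local}, we get
\[
D(B_k,K)\le CD(\Theta_k^{-1}B_k,K)+C\beta_k|K|\le C\beta_k|A_k|.
\]

It remains to show that $d_\ell(x,t)\le Cd_K(x,\chi(t))$ for $t\in[Ra_k,2Ra_k]$. We may assume that $\eps:=d_K(x,\chi(t))$ is small. Take a nearest point $(x',s')\in\partial K$. Then $|s'-\chi(t)|\le\eps s_k$, while $(2R)^ps_k\le\chi(t)\le2^ps_k$. So $s'<s_k$, and $s'=\chi(t')$ with $(x',t')\in\Gamma_\ell$ and $|\log(t'/t)|\le C\eps$.

Also $\|x'-x\|_{L_{a_k}}\le\eps$. Choose $x_0$ with $\ell(x_0)\ge\frac32t^\flat$. Since $\ell^p$ is convex and $t^\flat\le2Ra_k$, the homothety with center $x_0$ and ratio $(1-(3/2)^p)(2R)^p\ge c$ maps $L_{a_k}$ into $L_{t^\flat}$. Hence $\|x'-x\|_{L_{t^\flat}}\le C\eps$, as required.
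\end{proof}

Heights above $2Ra_1$ contribute at most $\int|f_0-\ell|$ to $\D(g_0,\ell)$. Heights below $Ra_N$ contribute at most
\[
\int\min\{g,Ra_N\}\,dx+\int\min\{\ell,Ra_N\}\,dx\le Cu_N+\int|f-\ell|\,dx.
\]
Finally, $\int(f-f_0)=\int(g-g_0)\le3u_*$. By Claim \ref{last} and \eqref{beta},
\[
\D(g,\ell)\le C\Big(\frac{\Lambda\eta}\zeta+\int|f-\ell|\,dx\Big).
\]
Since $\Lambda$ depends only on $n$, Theorem \ref{compare} follows.\qed

\section{Proof of Corollaries \ref{L1}--\ref{hell} and Remark \ref{sharp}}\label{sec:cor}

\begin{proof}[Proof of \eqref{layer} and Corollary \ref{L1}]
Let $\eps\le1$. If $d_\ell(x,t)<\eps$, then $t\le e\sup\ell$, and $x$ is within $\|\cdot\|_{L_{t^\flat}}$-distance $\eps$ of $L_{e^{-\eps}t}\setminus\operatorname{int}L_{e^\eps t}$. All three level sets lie in $L_{t/6}$. By (C1), such $x$ have measure at most
\[
|L_{e^{-\eps}t}|-|L_{e^\eps t}|+O_n(\eps)|L_{t/6}|.
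\]
Integrating over the heights up to $t_0\in(0,\infty]$ gives
\begin{equation}\label{tube}
|\{d_\ell<\eps\}\cap\{t\le t_0\}|\le O_n(\eps)\int\min\{\ell,t_0\}\,dx.
\end{equation}
The part of $\hyp g\,\triangle\hyp\ell$ where $d_\ell\ge\eps$ has measure at most $\D(g,\ell)/\eps$. Optimizing over $\eps\le1$ proves \eqref{layer}.

The corollary is trivial if $\delta\ge\lambda\zeta$. Otherwise, combine \eqref{layer} for $t=\infty$ with Theorem \ref{main}, or with Theorem \ref{compare} for $\ell=f$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{hell}]
Here constants depend on $n,p,R$. The convex function $U=f^p$ is $R$-Lipschitz. Suppose that $d_f(x,t)<\eps\le c$, and let $(x',f(x'))$ be a point of the graph witnessing this. Then $t^\flat\ge f(x')/e$, so $L_{t^\flat}\subset\Bl(0,CU(x'))$. Hence $|U(x)-U(x')|\le C\eps U(x')$, and so $|\log(t/f(x))|\le C\eps$. We have shown that
\[
d_f(x,t)\ge c\min\{1,|\log(t/f(x))|\}.
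\]
Integrating in $t$ between $f(x)$ and $g(x)$ gives $\D(g,f)\ge c\int(\sqrt g-\sqrt f)^2\,dx$. Now apply Theorem \ref{compare} with $\ell=f$.
\end{proof}

\begin{proof}[Proof of Remark \ref{sharp}]
Write $r=1+\eps$. The least admissible $h$ has integral $\big(M_1(1,r)/M_{-np}(1,r)\big)^n$. By \eqref{gap}, we may take $\delta=O_{n,p_+}(\lambda\zeta\eps^2)$. Every translate of $g$ satisfies
\[
\int|f-g|\,dx\ge2(1-r^{-n})\ge\eps.
\]
So Corollary \ref{L1} has the optimal order. By \eqref{layer}, $\int|f-\ell|+\D(g,\ell)=\Omega_n(\eps^2)$ for every $\ell$ and every translate, so Theorem \ref{main} has the optimal order too.

Now fix $n,\lambda,p$, and suppose that the theorem held with the weight $\Psi(d_\ell)$. For each fixed $\theta\in(0,1)$, \eqref{tube} would give, as $\eps\to0$,
\[
\eps\le\int|f-g|\,dx\le O(\eps^2)+O(\theta\eps)+\frac{O(\eps^2)}{\Psi(\theta\eps)}=O(\theta\eps)+o(\eps).
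\]
This is false for small $\theta$.
\end{proof}

\end{document}
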